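# Mediation Analysis with Mendelian Randomization from Significant Hits Only: The Minimax Price of the Loser's Curse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mediation analysis with Mendelian randomization (MR) relies on nonsignificant associations, because an instrument for one trait is usually not a hit for the others. Many genome-wide association studies (GWAS) do not release these associations. We determine what is lost. Suppose that three GWAS report only the $z$-scores exceeding $\lambda$ in absolute value, that there are about $n$ instruments of average strength $\kappa$, and that pleiotropy is balanced but otherwise unspecified. We prove that the minimax error for the direct and mediation effects is, up to logarithmic factors,

$$n^{-1/2}+\kappa^{-1/2}\,n^{-\mathsf T(t)/2},\qquad t=\frac{\pi\lambda}{2\sqrt{\log n}},$$

where $\mathsf T$ is the two-sided tail of the semicircle law. An explicit estimator attains this rate. When $\kappa$ is bounded, consistent estimation has a sharp threshold at $\lambda=(2/\pi)\sqrt{\log n}$. For fixed reporting thresholds we also determine which GWAS must be complete. A complete outcome GWAS restores the root-$n$ rate for the mediation effect, even when one of its two factors cannot be estimated at that rate.

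## 1 Introduction

### 1.1 Background and contribution

Summary-data MR splits the effect of an exposure on an outcome into a direct part and a part carried by a mediator, using one GWAS for each trait. Lyu, Wu, Ma and Wang (2023) pointed out a difficulty peculiar to this design. A variant selected for one trait must often be used for another trait, for which it was not selected. They called the resulting bias the *loser's curse*. Their estimator, MAGIC, removes it and converges at rate $n^{-1/2}$, where $n$ is the number of selected instruments.

That correction needs the losers' association estimates, which are often unavailable. The GWAS Catalog, for example, curates top associations from the literature but holds full summary statistics for only some of the studies it covers (Sollis et al., 2023). We ask whether the curse can still be lifted when the losers are never reported, and at what cost.

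Our first contribution is the minimax rate, simultaneously in the number of instruments, their strength and the reporting threshold (Theorem 1). For a fixed threshold and bounded strength, the error is $n^{-1/2}\exp(\lambda\sqrt{\log n})$ up to logarithmic factors. The effects are therefore estimable without any parametric model for pleiotropy, but no method recovers the root-$n$ rate. When $\lambda$ is of order $\sqrt{\log n}$, we find the exact polynomial exponent.

Second, we locate the point at which estimation breaks down (Theorem 2). With bounded strength, the effects can be estimated at a polynomial rate below $\lambda=(2/\pi)\sqrt{\log n}$. Above it, even the sign of a mediation effect of constant size cannot be learned.

Third, we separate the roles of the three studies (Theorem 3). For fixed thresholds, only the outcome threshold affects the rate for the direct and mediation effects. Only the mediator threshold affects the rate for the exposure–mediator effect, and the exposure threshold affects neither.

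### 1.2 Existing literature

Carter et al. (2021) review mediation analysis with MR. Zhao et al. (2020) and Ye, Shao and Kang (2021) correct for measurement error in summary data. Ma, Wang and Wu (2023) remove the winner's curse by rerandomization, and Liu et al. (2026) extend this to sample structure. All of this work takes the outcome associations of the instruments to be observed. From Lyu et al. (2023), the closest work, we borrow the structural model and the idea of giving each estimating equation its own set of instruments.

Selective reporting is also studied in meta-analysis (Hedges, 1992; Andrews and Kasy, 2019). Chen et al. (2025) identify the distribution of absolute effects from truncated $z$-scores and construct confidence intervals for its functionals. Faridani (2024) combines deconvolution with a correction for publication bias. In censored regression, Powell (1986) obtains root-$n$ rates from symmetry of the errors, which we do not assume. We know of no earlier minimax rate for MR from reported hits, or for the mean of a Gaussian mixture censored by significance.

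Several of our tools are classical:

- Corrected estimating equations follow Stein (1981) and Nakamura (1990).
- Fourier constructions for functionals of Gaussian mixtures appear in Cai and Jin (2010), and complex-analytic minimax arguments in Polyanskiy and Wu (2019).
- Our imputation rule is a Carleman formula (Aizenberg, 1993). Its exponential cost is akin to that of band-limited extrapolation (Slepian, 1965).
- Our lower bound solves a multiplier problem of the kind studied by Beurling and Malliavin (1962). It uses a superposition of potentials, as in Buyarov and Rakhmanov (1999).

## 2 Method

### 2.1 Framework overview

The associations of variant $j=1,\dots,p$ with the exposure $X$, mediator $M$ and outcome $Y$ satisfy

$$\beta_{M_j}=\tau_X\beta_{X_j}+\delta_j,\qquad \beta_{Y_j}=\theta\beta_{X_j}+\tau_Y\beta_{M_j}+\alpha_j .$$

Here $\delta_j$ and $\alpha_j$ are pleiotropic effects. The direct effect is $\theta$, and the mediation effect is $\tau=\tau_X\tau_Y$. We divide all associations by the common order of their standard errors. Throughout, $K$ is a fixed constant.

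**Assumption 1 (Reported associations).** *Given the true effects, the estimates $\hat\beta_{T_j}\sim\mathcal N(\beta_{T_j},\sigma_{T_j}^2)$ are independent over $j$ and $T\in\{X,M,Y\}$, with known $\sigma_{T_j}\in[1/K,K]$. The estimate $\hat\beta_{T_j}$ is observed if and only if $Z_{T_j}=\hat\beta_{T_j}/\sigma_{T_j}$ satisfies $|Z_{T_j}|>\lambda$.*

Let $\mathcal S_{\mathtt x}$ and $\mathcal S_{\mathtt m}$ be the sets of variants reported for $X$ and for $M$.

### 2.2 Challenges raised by unreported associations

A trait enters an estimating equation either as the source of the weights or as the quantity being averaged. In the first role, missing values are harmless, since unreported variants can be given weight zero.

The second role is harder. To use $\mathbb E[\alpha_j]=0$, we must average $\beta_{Y_j}$ over the instruments, including those with no outcome association on record. Dropping these variants leaves a bias, and so does setting their associations to zero. The only remedy is to extrapolate from the reported $z$-scores into $[-\lambda,\lambda]$. Gaussian noise makes their density analytic, so extrapolation is possible, but it is unstable.

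### 2.3 Proposed method

Let $g(z)=\operatorname{sign}(z)(|z|-\lambda)_+$. Let $\psi$ be the imputation rule of Section 2.4, which also vanishes on $[-\lambda,\lambda]$. For $S\in\{X,M\}$ and $T\ne S$, define

$$\hat A_{SS}=\sum_j\sigma_{S_j}\big\{g(Z_{S_j})Z_{S_j}-\mathbf 1(|Z_{S_j}|>\lambda)\big\},\qquad \hat A_{ST}=\sum_j g(Z_{S_j})\,\sigma_{T_j}\psi(Z_{T_j}).$$

Only reported associations contribute to these sums. We set

$$\begin{bmatrix}\hat\theta\\ \hat\tau_Y\end{bmatrix}=\begin{bmatrix}\hat A_{XX}&\hat A_{XM}\\ \hat A_{MX}&\hat A_{MM}\end{bmatrix}^{-1}\begin{bmatrix}\hat A_{XY}\\ \hat A_{MY}\end{bmatrix},\qquad \hat\tau_X=\frac{\hat A_{XM}}{\hat A_{XX}} .\tag{1}$$

Each estimate is clipped to $[-K,K]$, and is set to zero if undefined. Finally, $\hat\tau=\hat\tau_X\hat\tau_Y$. Each equation has its own instruments, so no summand contains more than one imputed factor, and the cost of extrapolation is paid only once.

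### 2.4 Bias corrected association effect estimation

Let $n\ge3$ be the order of the number of instruments, as specified in Assumption 3 below. Put

$$\Omega=\sqrt{\log n},\qquad Q(x)=\tfrac12\min(x^2,\Omega^2),\qquad \mathcal E=\frac2\pi\int_{\min(\pi\lambda/2,\,\Omega)}^{\Omega}\sqrt{\Omega^2-v^2}\,dv .$$

Then $e^{-\mathcal E}=n^{-\mathsf T(t)/2}$, where $t=\pi\lambda/(2\Omega)$ and

$$\mathsf T(t)=1-\frac2\pi\Big(\arcsin t+t\sqrt{1-t^2}\Big)\ \text{ for }t\le1,\qquad \mathsf T(t)=0\ \text{ for }t\geq 1 .$$

If $0<\lambda<2\Omega/\pi$, let $a=\pi\lambda/2$, $h=\sqrt{\Omega^2-a^2}$ and $b=e^{-\mathcal E}$. Define

$$\Theta(x)=\frac2\pi\int_0^a\sqrt{(x^2+v^2-\Omega^2)_+}\,dv,$$

$$\psi(y)=y-\frac2\pi\int_h^\infty e^{Q(x)-\mathcal E}\,\sin\Theta(x)\,\frac{\sin(xy)}{x^2}\,dx.\tag{2}$$

If $\lambda=0$ or $\lambda\ge2\Omega/\pi$, let $\psi(y)=y\mathbf 1(|y|>\lambda)$ and $b=\lambda$.

The term subtracted in (2) contains only high frequencies, so Gaussian noise nearly erases its mean. Yet it equals $y$ exactly on the unreported interval.

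## 3 Theoretical investigation

### 3.1 Notations and assumptions

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $N$ for a standard normal variable. The positive constants $c$ and $C$ may change from line to line. They are absolute in Lemmas 1–3, and may depend on $K$ elsewhere.

**Assumption 2 (Balanced pleiotropy).** *The triples $(\beta_{X_j},\delta_j,\alpha_j)$ are independent over $j$. They need not be identically distributed, and $\beta_{X_j}$ may be nonrandom. They satisfy $\mathbb E[\delta_j\mid\beta_{X_j}]=0$ and $\mathbb E[\alpha_j\mid\beta_{X_j},\delta_j]=0$. In addition, $|\theta|,|\tau_X|,|\tau_Y|\le K$.*

**Assumption 3 (Number and strength of instruments).** *For a given integer $n$ and a given $\kappa\ge1$,*

$$\text{(i)}\quad \mathbb E\sum_{j\in\mathcal S_{\mathtt x}\cup\mathcal S_{\mathtt m}}\big(\kappa^2+\beta_{X_j}^4+\delta_j^4+\alpha_j^4\big)\le Kn\kappa^2,$$

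$$\text{(ii)}\quad \mathbb E\sum_{j\in\mathcal S_{\mathtt x}}\beta_{X_j}^2\ge \frac{n\kappa}K,\qquad \mathbb E\sum_{j\in\mathcal S_{\mathtt m}}\delta_j^2\ge\frac{n\kappa}K .$$

Assumption 3 is the analogue, for reported hits, of the strength and moment conditions of Lyu et al. (2023). It forces both instrument sets to have expected size of order $n$.

Let $\mathcal P$ be the class of models, with any $p$, that satisfy Assumptions 1–3. For a target $\vartheta$, the minimax error is

$$\mathcal R(\vartheta)=\inf_{\hat\vartheta}\ \sup_{\mathcal P}\ \{\mathbb E(\hat\vartheta-\vartheta)^2\}^{1/2}.$$

Estimators may use $p$, all standard errors, and the list of unreported variants.

Two lemmas drive the analysis. The first describes the imputation rule.

**Lemma 1.** *The function $\psi$ vanishes on $[-\lambda,\lambda]$, and*

$$\sup_y|\psi(y)-y|\le b\sqrt n,\qquad \sup_\mu|\mathbb E\psi(\mu+N)-\mu|\le b .$$

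The second shows that no procedure can do much better. For a distribution $G$, let $f_G=G*\phi$ and

$$H^2_\lambda(G)=\int_{|y|>\lambda}\Big(\sqrt{f_G(y)}-\sqrt{f_G(-y)}\Big)^2dy .$$

This is the squared Hellinger distance between the reports generated by $G$ and by its mirror image.

**Lemma 2.** *Let $n\ge n_0$, an absolute constant, and let $\lambda>1/\Omega$. There is a distribution $G$ with mean $m$ such that*

$$\int\mu^4\,dG\le2,\qquad H^2_\lambda(G)\le\frac1{8n},\qquad m\ge c(\log n)^{-11}e^{-\mathcal E}.$$

*If $\lambda\ge(1+\eta)2\Omega/\pi$ for some $\eta\in(0,1]$ and $n\ge n_0(\eta)$, then one can take $m\ge c_\eta>0$.*

These lemmas also apply outside MR. Suppose that $n$ studies have standardized effects drawn from an unknown distribution with fourth moment at most 2, and that only significant results are reported. For $1\le\lambda\le\log n$, the minimax error for the mean effect is $e^{-\mathcal E}$ up to logarithmic factors.

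### 3.2 Minimax rate and sharp threshold

In Theorems 1 and 2, $K$ exceeds an absolute constant, and $\vartheta$ is any of $\theta$, $\tau_Y$ and $\tau$.

**Theorem 1.** *For all $n\ge n_0$, $\kappa\ge1$ and $\lambda\ge1$,*

$$c\,(\log n)^{-11}\,r\ \le\ \mathcal R(\vartheta)\ \le\ C\lambda^6\,r,\qquad r=n^{-1/2}+\kappa^{-1/2}n^{-\mathsf T(t)/2}.$$

*The estimator in Section 2.3 attains the upper bound.*

The two bounds agree up to a power of $\log n$ whenever $\lambda\le\log n$. The first term of $r$ is the complete-data rate, and the second is the price of the loser's curse. For fixed $\lambda$,

$$n^{-\mathsf T(t)/2}=(1+o(1))\,n^{-1/2}\exp\big(\lambda\sqrt{\log n}\big).\tag{3}$$

In general, the price is negligible once $\kappa$ exceeds $n^{1-\mathsf T(t)}$.

**Theorem 2.** *Fix $\eta\in(0,1)$, and let $n$ be sufficiently large.*

1. *If $1\le\lambda\le(1-\eta)\frac2\pi\sqrt{\log n}$, then $\mathcal R(\vartheta)\le n^{-c_\eta}$.*
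2. *If $\lambda\ge(1+\eta)\frac2\pi\sqrt{\log n}$, then $\mathcal R(\vartheta)\ge c_\eta\kappa^{-1/2}$. Moreover, there are two models in $\mathcal P$ with $\vartheta=\pm\Delta$ and $\Delta\ge c_\eta\kappa^{-1/2}$, for which the two error probabilities of any test sum to at least $1/2$.*

The critical threshold corresponds to a $p$-value cutoff of $n^{-2/\pi^2+o(1)}$. The statement is asymptotic, but the scale is informative. The genome-wide threshold $\lambda=5.45$ exceeds $(2/\pi)\sqrt{\log n}$ for every $n$ below $10^{31}$.

**Corollary 1.** *Among intervals with 95% coverage throughout $\mathcal P$, the smallest worst-case expected length satisfies the bounds of Theorem 1, with different constants.*

### 3.3 Which GWAS must be complete

We now give each GWAS its own fixed threshold $\lambda_X,\lambda_M,\lambda_Y\ge0$. A threshold of zero means that the study is complete. Put

$$\bar r(\lambda)=n^{-1/2}\big(1+\kappa^{-1/2}e^{\lambda\sqrt{\log n}}\big).$$

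**Theorem 3.** *Fix the three thresholds, and let $K$ and $n$ be sufficiently large. For all $\kappa\geq1$, with constants that may also depend on the thresholds,*

$$c(\log n)^{-11}\,\bar r(\lambda_Y)\le\mathcal R(\vartheta)\le C\,\bar r(\lambda_Y)\qquad\text{for }\vartheta\in\{\theta,\tau_Y,\tau\},$$

$$c(\log n)^{-11}\,\bar r(\lambda_M)\le\mathcal R(\tau_X)\le C\,\bar r(\lambda_M).$$

*If $\lambda_Y=0$, then $\mathcal R(\theta)$, $\mathcal R(\tau_Y)$ and $\mathcal R(\tau)$ are of exact order $n^{-1/2}$.*

Suppose that $\kappa$ is bounded, the outcome GWAS is complete, and the mediator GWAS is not. Then $\tau_X\tau_Y$ can be estimated at the root-$n$ rate although $\tau_X$ cannot. The estimator that achieves this subtracts the direct effect from the total effect, and never imputes a mediator association.

## 4 Conclusion

With unspecified balanced pleiotropy and bounded instrument strength, root-$n$ mediation analysis requires the nonsignificant outcome associations. At fixed thresholds, it does not require those of the exposure or the mediator. When the outcome GWAS reports only hits, the attainable accuracy follows the semicircle exponent of Theorem 1.

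Three limitations should be noted. First, our results are asymptotic and we report no numerical study. The logarithmic factors are not optimized, and the constants in Theorem 3 grow quickly with the thresholds.

Second, Assumption 2 restricts only conditional means, whereas Lyu et al. (2023) take all $\delta_j$ and $\alpha_j$ to be mutually independent. Our upper bounds hold in both models, as do the lower bounds for $\theta$ and $\tau_X$ (Section S7). The lower bounds for $\tau_Y$ and $\tau$ let the shape of the distribution of $\alpha_j$ depend on the sign of $\delta_j$. We do not claim them under mutual independence.

Third, the lower bounds are worst-case statements. A parametric model for pleiotropy may avoid them.

## Supplementary Material

### S1 An extremal potential

For $0<a\le\Omega$, put $h=\sqrt{\Omega^2-a^2}$. Using the principal square root, define

$$U_a(z)=\frac2\pi\int_0^a\sqrt{\Omega^2-v^2-z^2}\,dv,\qquad V_a=\operatorname{Re}U_a-\frac{\Omega^2}2 .$$

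The function $U_a$ is even and analytic off the slits $\{x\in\mathbb R:|x|\ge h\}$. Its real part extends continuously to $\mathbb C$. Let

$$\mathcal E_a=-V_a(0)=\frac2\pi\int_a^\Omega\sqrt{\Omega^2-v^2}\,dv .$$

**Lemma 3.**

(a) *$V_a$ is subharmonic on $\mathbb C$, and is invariant under $z\mapsto-z$ and $z\mapsto\bar z$.*

(b) *For real $x$, $V_a(x)\le-Q(x)$, with equality if $|x|\ge h$.*

(c) *For real $x$ and $y$,*
$$\frac{2a}\pi|y|-\frac{\Omega^2}2\le V_a(x+iy)\le-Q(x)+\frac{2a}\pi\Big(|y|+\sqrt{\Omega|y|}\Big).$$

(d) *For $|z|\le\Omega/2$, $V_\Omega(z)\le-\operatorname{Re}(z^2)/2+C|z|^3/\Omega$.*

*Proof.* For $w\ge0$, let $u(z)=\operatorname{Re}\sqrt{w^2-z^2}$. This function is continuous and nonnegative. It vanishes on $\{x\in\mathbb R:|x|\ge w\}$ and is harmonic elsewhere, so it is subharmonic. It also has both symmetries. Integrating over $w^2=\Omega^2-v^2$ gives (a).

For real $x$, the integral $\int_0^a\sqrt{(\Omega^2-x^2-v^2)_+}\,dv$ is at most the area of a quarter disc, namely $\frac\pi4(\Omega^2-x^2)_+$. Equality holds when $|x|\ge h$. This gives (b).

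For (c), let $z=x+iy$ and $d=w^2-x^2-y^2$. Then $2u^2=(d^2+4w^2y^2)^{1/2}+d+2y^2$, and hence

$$y^2\le u^2\le(w^2-x^2)_++y^2+w|y| .$$

Take square roots, integrate, and use (b).

For (d), direct integration gives, for $s>0$,

$$U_\Omega(is)=\frac{\Omega^2+s^2}2+\frac1\pi\big\{\Omega s-(\Omega^2+s^2)\arctan(s/\Omega)\big\}.$$

The identity continues analytically to $\operatorname{Re}s>0$, $|s|<\Omega$. The term in braces is $O(|s|^3/\Omega)$ for $|s|\le\Omega/2$. Symmetry and continuity extend the resulting bound to the whole disc. ∎

### S2 Proof of Lemma 1

The case $\psi(y)=y\mathbf 1(|y|>\lambda)$ is immediate. Otherwise, take $a=\pi\lambda/2<\Omega$, so that $h>0$ and $\mathcal E_a=\mathcal E$. Let $W(z)=\exp\{U_a(0)-U_a(z)\}$.

The function $W$ is even and analytic off the slits, and $W(0)=1$. By Lemma 3(c),

$$|W(z)|\le e^{U_a(0)-\lambda|\operatorname{Im}z|}.$$

By Lemma 3(b) and the definition of $\Theta$, its boundary values for $x>h$ are

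$$W(x\pm i0)=\exp\{Q(x)-\mathcal E\pm i\Theta(x)\}.$$

Fix $|y|\le\lambda$, and integrate $z^{-2}\sin(yz)W(z)$ around the boundary of a large slit disc. The residue at zero is $y$. Since $\sin(yz)W(z)$ is bounded, the contribution of the circle tends to zero. By evenness of $W$, the two slits contribute equally. Therefore

$$y=\frac1{\pi i}\int_h^\infty\frac{\sin(xy)}{x^2}\{W(x+i0)-W(x-i0)\}\,dx=\frac2\pi\int_h^\infty e^{Q(x)-\mathcal E}\sin\Theta(x)\frac{\sin(xy)}{x^2}\,dx .$$

This says that $\psi(y)=0$.

Next, the integrand defining $\Theta(x)$ is at most $x$. It is nonzero on a set of length at most $\Omega-\sqrt{(\Omega^2-x^2)_+}\le x^2/\Omega$. Hence $\Theta(x)\le x^3/\Omega$, and

$$\frac2\pi\int_h^\infty\frac{|\sin\Theta(x)|}{x^2}\,dx\le\frac2\pi\int_0^\infty\frac{\min(1,x^3/\Omega)}{x^2}\,dx=\frac3\pi\Omega^{-1/3}\le1 .$$

The first bound of the lemma follows from $e^{Q}\le\sqrt n$. The second follows from $\mathbb E\sin\{x(\mu+N)\}=e^{-x^2/2}\sin(x\mu)$ and $Q(x)\le x^2/2$. ∎

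### S3 Proof of Lemma 2

We use two published results.

- *Ohsawa and Takegoshi (1987), in dimension one.* Let $\varphi$ be subharmonic on $\mathbb C$, with $\varphi(0)>-\infty$. Then there is an entire $f$ with $f(0)=1$ and $\int_{\mathbb C}|f|^2e^{-\varphi}(1+|z|^2)^{-2}\,dx\,dy\le Ce^{-\varphi(0)}$, where $C$ is absolute.
- *Paley–Wiener.* An entire function of exponential type at most $\lambda$ that is square integrable on $\mathbb R$ is the Fourier transform of a function supported in $[-\lambda,\lambda]$.

**Step 1: an entire function.** Suppose that $0<a\le\Omega$ and $1\le\gamma\le3/2$ satisfy

$$2\gamma a/\pi+1/\Omega\le\lambda.\tag{4}$$

Apply the first result to $\varphi=2\gamma V_a$. By Lemma 3(a), we may average $f$ over the symmetries, so that it is even and real on $\mathbb R$. The mean value inequality gives, for $0<R\le1$,

$$|f(z)|\le CR^{-1}(1+|z|)^2\exp\Big\{\gamma\mathcal E_a+\gamma\max_{|w-z|\le R}V_a(w)\Big\}.\tag{5}$$

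By Lemma 3(c), $f$ has exponential type at most $2\gamma a/\pi$. Define

$$F(z)=zf(z)\left\{\frac{\sin(z/(4\Omega))}{z/(4\Omega)}\right\}^4 .$$

Then $F$ is odd and real on $\mathbb R$, and $F'(0)=1$. By (4), its type is at most $\lambda$.

Take $R=\Omega^{-3}$ in (5). Lemma 3(c) and the $\Omega$-Lipschitz property of $Q$ give, for real $x$ and $|z-x|\le\Omega^{-3}$,

$$|F(z)|\le C\Omega^7(1+|x|)^{-1}e^{\gamma\mathcal E_a-\gamma Q(x)} .$$

By Cauchy's estimates,

$$|F^{(k)}(x)|\le C\Omega^{7+3k}(1+|x|)^{-1}e^{\gamma\mathcal E_a-\gamma Q(x)},\qquad 0\le k\le5.\tag{6}$$

In particular, the Paley–Wiener theorem applies to $F$.

**Step 2: a distribution.** Let $\chi$ be a smooth even function that equals one on $[-\Omega,\Omega]$ and vanishes for $|x|\ge\Omega+1/\Omega$. Choose it so that $|\chi^{(k)}|\le C\Omega^k$ for $k\le5$. Write $\|\cdot\|_{(k)}$ for the $L^2$ Sobolev norm of order $k$, and put

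$$L_1=\|F\chi e^{x^2/2}\|_{(5)},\qquad L_2=\|F(1-\chi)\|_{(3)},\qquad m=\frac{c_0}{L_1+\sqrt n\,L_2}.$$

Here $c_0$ is a small absolute constant. Define a real, odd Schwartz function $\nu$ by

$$\int e^{ix\mu}\nu(\mu)\,d\mu=im\,F(x)\chi(x)e^{x^2/2}.$$

Differentiating at zero gives $\int\mu\,\nu(\mu)\,d\mu=m$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\int(1+\mu^4)|\nu(\mu)|\,d\mu\le CmL_1\le\tfrac12 .$$

The odd function $D=\nu*\phi$ has Fourier transform $imF-imF(1-\chi)$. The first term is the transform of a function supported in $[-\lambda,\lambda]$. Hence

$$\int_{|y|>\lambda}(1+|y|)^6D(y)^2\,dy\le Cm^2L_2^2\le Cc_0^2/n .$$

Let $g_0(\mu)=\frac52(1+|\mu|)^{-6}$, a probability density with fourth moment one. Let $G$ have density

$$\nu+|\nu|+(1-\|\nu\|_1)g_0 .$$

Then $G$ has mean $m$ and fourth moment at most 2. Moreover, $f_G=f_0+D$, where $f_0$ is even and $f_0(y)\ge c(1+|y|)^{-6}$. For small $c_0$, it follows that

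$$H^2_\lambda(G)\le2\int_{|y|>\lambda}\frac{D^2}{f_0}\le\frac1{8n}.$$

**Step 3: the general bound on $m$.** Take $\gamma=1$ and $a=\min\{\Omega,\frac\pi2(\lambda-1/\Omega)\}$. Then (4) holds, and $\mathcal E_a\le\mathcal E+1$. On the support of $\chi$ we have $x^2/2-Q(x)\le2$. On the support of $1-\chi$ we have $e^{-Q}=n^{-1/2}$. Thus (6) and the Leibniz rule give

$$L_1+\sqrt n\,L_2\le C\Omega^{22}e^{\mathcal E},$$

which is the first claim.

**Step 4: above the threshold.** Take $a=\Omega$ and $\gamma=1+\eta/2$. Then $\mathcal E_a=0$, and (4) holds for large $n$. By (6),

$$\sqrt n\,L_2\le C\Omega^{16}n^{-\eta/4}\to0 .$$

Also by (6), the region $|x|\ge\Omega^{1/3}$ contributes at most $C\Omega^{22}\exp(-\eta\Omega^{2/3}/4)\to0$ to $L_1$.

For $|x|\le\Omega^{1/3}$, use (5) with $R=1$ together with Lemma 3(d). This gives

$$|F(z)e^{z^2/2}|\le C\exp(-\eta x^2/4+C|x|)\qquad\text{for }|z-x|\le1 .$$

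Since $\chi=1$ in this region, Cauchy's estimates bound its contribution to $L_1$ by a constant depending only on $\eta$. Hence $m\ge c_\eta$. ∎

### S4 The upper bound in Theorem 1

Let $\rho(\mu)=\mathbb P(|\mu+N|>\lambda)$ and $\bar g(\mu)=\mathbb Eg(\mu+N)$. Then $\bar g(0)=0$ and $\bar g'=\rho$. Write $\mu_{T_j}=\beta_{T_j}/\sigma_{T_j}$, and define

$$A_{ST}=\sum_j\mathbb E[\bar g(\mu_{S_j})\beta_{T_j}].$$

Assumption 2 gives the population equations

$$A_{XM}=\tau_XA_{XX},\qquad A_{SY}=\theta A_{SX}+\tau_YA_{SM}\quad(S=X,M).\tag{7}$$

**Step 1: estimation error.** Let $B_j=1+|\beta_{X_j}|+|\delta_j|+|\alpha_j|$. Let $\Pi_j$ be the probability that $j\in\mathcal S_{\mathtt x}\cup\mathcal S_{\mathtt m}$, given the true effects. By Assumption 3(i),

$$\sum_j\mathbb E[\Pi_jB_j^q]\le Cn\kappa^{q/2},\qquad 0\le q\le4.\tag{8}$$

We also have

$$\mathbb E|g(\mu+N)|^q\le C(1+|\mu|)^q\rho(\mu),\qquad 1\le q\le4 .$$

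Indeed, the overshoot of $N$ above a nonnegative level is stochastically smaller than $|N|$, while a negative level is exceeded with probability at least $1/2$. Together with (8), this gives $|A_{ST}|\le Cn\kappa$.

By Stein's identity, the $j$th summand of $\hat A_{SS}$ has conditional mean $\bar g(\mu_{S_j})\beta_{S_j}$. Since $g(z)z=g(z)^2+\lambda|g(z)|$, its conditional second moment is at most $C\lambda^2\Pi_jB_j^4$.

For $T\ne S$, the two factors in the $j$th summand of $\hat A_{ST}$ are conditionally independent. By Lemma 1, the summand has conditional bias at most $Cb\,\Pi_jB_j$. Its conditional second moment is at most $C\Pi_jB_j^2(B_j^2+nb^2)$.

Now use (8), independence over $j$, and $b\le\lambda e^{-\mathcal E}$. For all $S$ and $T$,

$$\{\mathbb E(\hat A_{ST}-A_{ST})^2\}^{1/2}\le Cn\kappa\Big(\frac{\lambda}{\sqrt n}+\frac b{\sqrt\kappa}\Big)\le C\lambda\,n\kappa\,r.\tag{9}$$

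**Step 2: invertibility.** We claim that, for all real $u$ and $d$,

$$d\{\bar g(u+d)-\bar g(u)\}\ge c\lambda^{-2}d^2\rho(u+d).\tag{10}$$

The left side equals $d^2$ times the average of $\rho$ over the segment from $u$ to $u+d$. If $|d|\ge4\lambda$, at least half of this segment lies outside $[-\lambda,\lambda]$, where $\rho\ge1/2$.

If $|d|<4\lambda$, use the normal hazard bound $\phi(x)/\Phi(-x)\le1+x_+$. It implies $|(\log\rho)'|\le2\lambda$. Hence $\rho\ge e^{-2}\rho(u+d)$ within distance $1/\lambda$ of $u+d$. This part of the segment has relative length at least $1/(4\lambda^2)$, which proves (10).

Apply (10) with $u=0$ and $d=\mu_{X_j}$. Assumption 3(ii) then gives $A_{XX}\ge cn\kappa/\lambda^2$.

Apply it again with $u=\tau_X\beta_{X_j}/\sigma_{M_j}$ and $d=\delta_j/\sigma_{M_j}$. Since $\mathbb E[\bar g(u)\delta_j]=0$, we obtain

$$A_{MM}-\tau_XA_{MX}=\sum_j\mathbb E[\bar g(\mu_{M_j})\delta_j]\ge cn\kappa/\lambda^2 .$$

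Let $\mathsf A$ be the population version of the matrix in (1). By (7), $\det\mathsf A=A_{XX}(A_{MM}-\tau_XA_{MX})$. Therefore $\|\mathsf A^{-1}\|\le C\lambda^4/(n\kappa)$.

**Step 3: solving the equations.** Suppose that $\mathsf A\mathsf x=\mathsf y$, with $\mathsf x$ in the clipping box. Let $\hat{\mathsf x}$ be the clipped value of $\hat{\mathsf A}^{-1}\hat{\mathsf y}$. Then

$$\|\hat{\mathsf x}-\mathsf x\|\le C\|\mathsf A^{-1}\|\big(\|\hat{\mathsf A}-\mathsf A\|+\|\hat{\mathsf y}-\mathsf y\|\big).\tag{11}$$

When $\|\mathsf A^{-1}\|\|\hat{\mathsf A}-\mathsf A\|\le1/2$, this follows from

$$\hat{\mathsf A}^{-1}\hat{\mathsf y}-\mathsf x=\hat{\mathsf A}^{-1}\{\hat{\mathsf y}-\mathsf y-(\hat{\mathsf A}-\mathsf A)\mathsf x\}.$$

Otherwise it holds because the left side is bounded.

Combining (7), (9) and (11), the root mean squared errors of $\hat\theta$, $\hat\tau_Y$ and $\hat\tau_X$ are at most $C\lambda^6r$. The same bound holds for $\hat\tau$, because

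$$|\hat\tau-\tau|\le K|\hat\tau_X-\tau_X|+K|\hat\tau_Y-\tau_Y| .\qquad∎$$

### S5 The lower bound in Theorem 1, Theorem 2 and Corollary 1

Let $G$ be any distribution with mean $m>0$, fourth moment at most $4\kappa^2$, and $H^2_\lambda(G)\le1/(8n)$. Put $s=\sqrt\kappa$ and $\Delta=m/s$, so that $\Delta\le\sqrt2$. We show that

$$\mathcal R(\vartheta)\ge\Delta/2.\tag{12}$$

**Two models.** Let $J=\lceil n/\rho(s)\rceil$, so that $n\le J\rho(s)\le2n$. Take two blocks of $J$ variants, with all standard errors equal to one. Let the $\xi_j$ be uniform signs and let $\zeta_j\sim G$, all independent. For $\epsilon=\pm1$, set

$$\tau_X=1,\qquad\tau_Y=\epsilon\Delta,\qquad\theta=-\epsilon\Delta,$$

and assign the effects as follows.

| | $\beta_{X_j}$ | $\delta_j$ | $\alpha_j$ | $\beta_{M_j}$ | $\beta_{Y_j}$ |
|---|---|---|---|---|---|
| First block | $s\xi_j$ | $0$ | $0$ | $s\xi_j$ | $0$ |
| Second block | $0$ | $s\xi_j$ | $\epsilon\xi_j(\zeta_j-m)$ | $s\xi_j$ | $\epsilon\xi_j\zeta_j$ |

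Assumptions 1 and 2 hold. Assumption 3(ii) holds because $J\rho(s)\ge n$. Each variant lies in $\mathcal S_{\mathtt x}\cup\mathcal S_{\mathtt m}$ with probability at most $2\rho(s)$, independently of $\zeta_j$. Since $\mathbb E\alpha_j^4\le64\kappa^2$, Assumption 3(i) holds once $K$ exceeds an absolute constant.

**Their distance.** The only data whose distribution depends on $\epsilon$ are the mediator and outcome reports in the second block. Before censoring, the density of $(Z_{M_j},Z_{Y_j})$ is

$$\tfrac12\sum_{\xi=\pm1}\phi(z-s\xi)\,f_G(\epsilon\xi y).$$

Integrating either coordinate over $[-\lambda,\lambda]$ removes the dependence on $\epsilon$. The two models therefore differ only where both associations are reported.

The function $(u,v)\mapsto(\sqrt u-\sqrt v)^2$ is convex. Hence the squared Hellinger distance for one variant is at most $\rho(s)H^2_\lambda(G)$. For the whole data set it is at most $J\rho(s)H^2_\lambda(G)\le1/4$. The total variation distance is thus at most $1/2$. Each target equals $\pm\Delta$, with opposite signs in the two models, so Le Cam's two-point inequality gives (12).

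**Theorem 1.** The distribution in Lemma 2 gives

$$\mathcal R(\vartheta)\ge c(\log n)^{-11}\kappa^{-1/2}e^{-\mathcal E}.$$

Next take $G=\mathcal N(m,\kappa)$ with $m^2=\kappa/(8n)$. Its fourth moment is at most $4\kappa^2$, and $H^2_\lambda(G)\le m^2/(1+\kappa)\le1/(8n)$. This choice gives $\mathcal R(\vartheta)\ge cn^{-1/2}$. The two bounds together prove the lower bound.

**Theorem 2.** Part 1 follows from Theorem 1, since $\mathsf T$ is decreasing and $\mathsf T(1-\eta)>0$. Part 2 follows from the construction above and the last statement of Lemma 2.

**Corollary 1.** Chebyshev's inequality gives the upper bound. For the lower bound, consider any interval with 95% coverage. Under either of the two models, it contains both $\Delta$ and $-\Delta$ with probability at least $0.9-0.5=0.4$. Its expected length is therefore at least $0.8\Delta$. ∎

### S6 Proof of Theorem 3

**Upper bounds.** With fixed thresholds, every variant is reported with conditional probability at least $c$. Hence (8) holds with $\Pi_j$ replaced by one.

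Let $\Lambda=\max(\lambda_X,\lambda_M)$. Choose a smooth function $\omega_0$ with values in $[0,1]$ that vanishes on $[-\Lambda,\Lambda]$ and equals one for $|z|\ge\Lambda+1$. Put $\omega_{k+1}(z)=z\omega_k(z)-\omega_k'(z)$. These functions vanish on $[-\Lambda,\Lambda]$ and satisfy $|\omega_k(z)|\le C(1+|z|)^k$ for $k\le 2$. By Stein's identity,

$$\mathbb E\omega_k(\mu+N)=\mu^k\bar\omega(\mu),\qquad \bar\omega(\mu)=\mathbb E\omega_0(\mu+N)\in[c,1].$$

Thus the observable quantity

$$w_j^{kl}=\sigma_{X_j}^k\sigma_{M_j}^l\,\omega_k(Z_{X_j})\,\omega_l(Z_{M_j})$$

has conditional mean $\bar\omega(\mu_{X_j})\bar\omega(\mu_{M_j})\beta_{X_j}^k\beta_{M_j}^l$.

Let $\tilde\beta_{T_j}=\sigma_{T_j}\psi(Z_{T_j})$, where $\psi$ is built for the threshold $\lambda_T$. Estimate $(\theta,\tau_Y)$ by the clipped solution of

$$\sum_j\begin{bmatrix}w_j^{20}&w_j^{11}\\ w_j^{11}&w_j^{02}\end{bmatrix}\begin{bmatrix}\hat\theta\\ \hat\tau_Y\end{bmatrix}=\sum_j\begin{bmatrix}w_j^{10}\\ w_j^{01}\end{bmatrix}\tilde\beta_{Y_j}.$$

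By Assumption 2, the true parameters solve these equations in expectation when $\tilde\beta_{Y_j}$ is replaced by $\beta_{Y_j}$. The expected matrix has smallest eigenvalue at least $cn\kappa$, because $\bar\omega\ge c$ and

$$\sum_j\mathbb E(u\beta_{X_j}+v\beta_{M_j})^2=(u+v\tau_X)^2\sum_j\mathbb E\beta_{X_j}^2+v^2\sum_j\mathbb E\delta_j^2\ge cn\kappa(u^2+v^2).$$

As in (9), each entry has root mean squared error at most $Cn\kappa(n^{-1/2}+b\kappa^{-1/2})$, where $b$ corresponds to $\lambda_Y$. By (3) and (11), the two estimates have error at most $C\bar r(\lambda_Y)$.

Now consider the ratio

$$\frac{\sum_j\sigma_{X_j}\omega_1(Z_{X_j})\tilde\beta_{T_j}}{\sum_j\sigma_{X_j}^2\omega_2(Z_{X_j})},$$

clipped to $[-K-K^2,K+K^2]$. It estimates $\tau_X$ when $T=M$, and $\theta+\tau$ when $T=Y$. The same argument bounds its error by $C\bar r(\lambda_T)$. Subtracting $\hat\theta$ from the estimate of $\theta+\tau$ gives the upper bound for $\tau$.

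**Lower bounds.** Use the construction of Section S5 with $J=n$ and $H^2_{\lambda_Y}(G)\le1/(8n)$. Assumption 3 holds for large $K$, because the reporting probabilities are bounded below. The squared Hellinger distance between the two models is at most $nH^2_{\lambda_Y}(G)\le1/8$.

The normal choice of $G$ gives the bound $cn^{-1/2}$ for every $\lambda_Y\ge0$. When $\lambda_Y>0$, Lemma 2 and (3) give the other term of $\bar r(\lambda_Y)$, up to the factor $c(\log n)^{-11}$.

For $\tau_X$, take $\theta=\tau_Y=0$, $\tau_X=\epsilon\Delta$ and all $\alpha_j=0$. In the first block, set $\beta_{X_j}=s\xi_j$ and $\delta_j=\epsilon\xi_j(\zeta_j-m)$, so that $\beta_{M_j}=\epsilon\xi_j\zeta_j$. In the second block, set $\beta_{X_j}=0$ and $\delta_j=s\xi_j$. The same argument applies, with the pair $(X,M)$ in place of $(M,Y)$. ∎

### S7 Mutually independent pleiotropy

For $\theta$, modify the construction of Section S5 as follows. Take $\tau_X=\tau_Y=0$ and $\theta=\epsilon\Delta$. Set $\alpha_j=\epsilon\xi_j(\zeta_j-m)$ in the first block and $\alpha_j=0$ in the second. The distance calculation is unchanged, with $X$ in place of $M$.

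In this construction, and in the one for $\tau_X$, condition on the signs in the first block. The $\beta_{X_j}$ are then nonrandom, and all $\delta_j$ and $\alpha_j$ are mutually independent with mean zero. Assumption 3 holds for every choice of signs. The worst-case risk is at least the average risk over the signs, so the lower bounds for $\theta$ and $\tau_X$ hold under mutual independence as well.
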